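# Sharp Limits for Slope Estimation in Gaussian-gated Mixture of Many Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian-gated mixture of experts, a change in the slopes can be offset by moving the gates and the intercepts. We ask how much slope $k$ gates can absorb before $n$ observations reveal it. For data generated by one linear expert, we find the answer with its leading constant. If the fitted experts share a slope and $\log\log n\ll k\le n^{o(1)}$, the largest undetectable standardized shift is asymptotic to $q/((1-q)\sqrt{1+q^2})$, where $q=n^{-1/(2k)}$. If the fitted slopes are unrestricted and $\log\log n\ll k\ll\log n$, the same formula holds for the distance from the true slope to their convex hull. Every fixed shift is detectable if and only if $k=o(\log n)$. These results follow from two inverse bounds that are uniform in $k$ and need neither a compact parameter space nor a lower bound on the weights.

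## 1 INTRODUCTION

The Gaussian-gated mixture of experts (GMoE) [14] describes a population as a union of groups, each with its own Gaussian covariate law and its own linear regression. Its slopes are read as within-group effects. The number of groups is seldom known, so it matters whether this reading survives when many redundant experts are fitted.

**Related literature.** Nguyen, Nguyen, Nguyen and Ho [8] related estimation rates in the over-specified GMoE to two polynomial systems. They found an *exterior interaction* among gate locations, intercepts and slopes, and attributed it to gates centred at the origin (their Type II setting). For other gates (Type I), they stated the slope rate $n^{-1/4}$. Thai et al. [10] gave an inverse bound with the slower exponent at all gate locations.

Zhang and Zhang [15] proved that the systems have order $2m$ when $m$ components fit one true component, which corresponds to the slope rate $n^{-1/(2m)}$. They also noted gaps in the statistical arguments of [8], and listed sharp constants and removal of the weight floor as open problems for Wasserstein inverse bounds. Rates for related Gaussian mixtures appear in [1, 2, 13]. To our knowledge, no earlier work determines the leading constant of the slope error or its behaviour as $k$ grows.

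Several of our tools have precedents. Gauss–Hermite quadrature is used to imitate a Gaussian in [12, 13, 15], and rescaled rules are studied in [5]. Rank bounds for mixtures appear in [6, 7]. Counting zeros under the heat flow goes back to Sturm and is applied to mixtures in [4, 15]. Mehler's formula is used to bound Hermite sums in [3]. Our construction adapts the known quadrature idea, and our main contribution is the two converses.

**GMoE setting.** For $X\in\mathbb R^d$, $Y\in\mathbb R$ and $\theta=(c,\Gamma,a,b,\nu)$, let
$$F(X,Y|\theta)=\mathcal N(X|c,\Gamma)\,\mathcal N(Y|a^\top X+b,\nu).$$
A mixing measure $G=\sum_i\pi_i\delta_{\theta_i}$ has density $p_G=\sum_i\pi_iF(\cdot|\theta_i)$. Let $\mathcal G_k$ be the set of all mixing measures with at most $k$ components. Let $\mathcal G_k(a)$ contain those whose slopes all equal $a$; we call such experts *parallel*. Unless stated otherwise, the true density is a single component $p_0=F(\cdot|\theta_0)$.

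**Theoretical challenges.** The exterior interaction holds at every gate location, in the form
$$\frac{\partial^2F}{\partial c\,\partial b}=\Gamma^{-1}\Big(\frac{\partial F}{\partial a}-c\,\frac{\partial F}{\partial b}\Big).\tag{1}$$
Taylor expansion and compactness can identify the resulting exponent, but they do not show how the constant depends on $k$. Moreover, when $k$ is of order $\log n$, the fitted components need not approach $\theta_0$ at all.

**Overall contributions.** Define an increasing bijection $R:(0,1)\to(0,\infty)$ and a radius $r_n$ by
$$R(q)=\frac{q}{(1-q)\sqrt{1+q^2}},\qquad r_n=R\big(n^{-1/(2k)}\big).$$

**1. Parallel experts.** Shifting the slope by $R(q)$ costs Hellinger distance $q^k$, up to a factor logarithmic in that distance. Non-Gaussian gates and noise cannot lower this cost. Consequently, the detection boundary is $r_n$.

**2. Unrestricted experts.** Unequal slopes do not change the boundary, even in its leading constant, when $\log\log n\ll k\ll\log n$.

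| Number of experts | Asymptotic boundary | Proved sharp for |
|---|---|---|
| $\log\log n\ll k\ll\log n$ | $n^{-1/(2k)}$ | all GMoE models |
| $k\sim\gamma\log n$ | $R(e^{-1/(2\gamma)})$ | parallel experts |
| $\log n\ll k\le n^{o(1)}$ | $\sqrt2\,k/\log n$ | parallel experts |

*Table 1: The largest undetectable standardized shift of the slopes.*

**Practical implication.** Agreement among fitted slopes is weak evidence that they are correct. By Theorem 1, ten experts of slope zero reproduce a bivariate Gaussian of correlation $1/2$ to within Hellinger distance $0.0013$.

**Paper organization.** Section 2 defines the loss and reduces the problem to the plane. Section 3 states the results and sketches the proofs, and Section 4 concludes. Complete proofs are in the appendices.

**Notation.** We write $h^2(f,p)=\frac12\int(\sqrt f-\sqrt p)^2$ for the squared Hellinger distance and $V$ for total variation. The variable $Z$ is standard normal with density $\varphi$. The monic Hermite polynomials are $\mathrm{He}_j$, and $H_j=\mathrm{He}_j/\sqrt{j!}$. Constants $c,C>0$ are universal unless stated otherwise and may change between lines.

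## 2 PRELIMINARIES

**Slope loss.** Put $\|a\|_0=(a^\top\Gamma_0a/\nu_0)^{1/2}$ and
$$\Delta(G)=\min\big\{\|a-a_0\|_0:\ a\in\operatorname{conv}(a_1,\dots,a_k)\big\}.$$
For parallel experts, this is the error of the common slope. In general, it is the error that no averaging of the fitted slopes can remove. For $d=1$, the inequality $\Delta(G)\ge s$ says that all slopes err by at least $s$ in the same direction, as in Simpson's paradox.

**Maximum likelihood estimation.** Let $\Theta_n$ contain the parameters with $\|\theta\|\le n$, $\Gamma\succeq I/n$ and $\nu\ge1/n$. Let $\mathcal M_n$ be either $\mathcal G_k$ or $\bigcup_a\mathcal G_k(a)$, with components restricted to $\Theta_n$. Let $\widehat G_n$ maximize the likelihood over $\mathcal M_n$.

**Proposition 1 (Density estimation rate).** *Let $k\le n$ and $\varepsilon_n=C_d\sqrt{k\log n/n}$, for a suitable constant $C_d$. Then*
$$\sup_{G\in\mathcal M_n}\mathbb P_G\big(h(p_{\widehat G_n},p_G)>\varepsilon_n\big)\to0.$$

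Let $g_\rho$ be the standard bivariate Gaussian density with correlation $\rho$.

**Proposition 2 (Reduction to the plane).** *Let $s>0$ and $\rho=s/\sqrt{1+s^2}$.*

*(i) If $G\in\mathcal G_k$ and $\Delta(G)\ge s$, then $h(p_G,p_0)\ge\inf_fh(f,g_\rho)$. The infimum is over mixtures of at most $k$ bivariate Gaussians with nonpositive correlations.*

*(ii) Let $\|a-a_0\|_0=s$. Suppose that $p$ is a mixture of at most $k$ laws, under each of which $X$ and $Y-a^\top X$ are independent. Then $h(p,p_0)\ge h(f,g_\rho)$ for some mixture $f$ of at most $k$ product laws. Conversely, every mixture $f$ of $k$ product Gaussians yields a $G\in\mathcal G_k(a)$ with $h(p_G,p_0)=h(f,g_\rho)$.*

Both propositions are proved in Appendix B. We write $\mathcal P_k(a)$ for the nonparametric class of laws $p$ in part (ii).

## 3 SLOPE ESTIMATION RATES

### 3.1 Parallel Experts

**Theorem 1.** *Let $k\ge1$, $q\in(0,1)$ and $\|a-a_0\|_0=R(q)$. Then*
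$$\frac{q^k}{7}\le\inf_{p\in\mathcal P_k(a)}h(p,p_0)\le\inf_{G\in\mathcal G_k(a)}h(p_G,p_0)\le7\sqrt{1+k(1-q)}\;q^k .$$

The proof is in Appendix A.1. The gate location plays no part in the theorem, which has the following consequence for the Voronoi loss $\overline D$ of [8].

**Corollary 1.** *Let $G_0$ have $k_0$ components, one of them interior to the parameter space, and let $k\ge k_0+2$. The inequality $V(p_G,p_{G_0})\gtrsim\overline D(G,G_0)$ of [8, Theorem 1] fails, whatever the gate locations.*

The proof is in Appendix B.3. The argument in [8] treats the derivatives in (1) as linearly independent when $c\neq0$.

### 3.2 Unrestricted Experts

With unequal slopes, no single shear turns all the components into product laws. We use one-dimensional projections instead, together with the following inverse bound.

**Lemma 1.** *Let $f=\sum_i\pi_i\mathcal N(u_i,1-t_i)$ be a mixture of at most $k$ univariate Gaussians, and let $0<\tau\le1/2$. Put*
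$$k_+=\#\{i:t_i>0\},\qquad k'=\min(k,k_++1),\qquad m_j=\#\{i:|t_i|\le4^{-j}\tau\}.$$
*Then*
$$\log\frac1{h(f,\varphi)}\le k'\log\frac2\tau+Ck\sqrt\tau+C\sqrt k\Big(1+\sum_{j\ge0}\sqrt{m_j}\Big).$$

The proof is in Appendix B.4. The weights and means do not enter the bound. In the leading term, all components wider than $\varphi$ together count only once.

**Theorem 2.** *(a) For every $k\ge1$ and $G\in\mathcal G_k$,*
$$h(p_G,p_0)\ge\big(c\min\{\Delta(G),1\}\big)^k.$$
*(b) For every $\eta\in(0,1)$ there are $k_\eta$ and $s_\eta>0$, depending only on $\eta$, such that for $k\ge k_\eta$ and $G\in\mathcal G_k$,*
$$h(p_G,p_0)\ge\big((1-\eta)\min\{\Delta(G),s_\eta\}\big)^k.$$

The proof is in Appendix A.2. Since $R(q)\sim q$ as $q\to0$, Theorem 1 shows that $1-\eta$ cannot be replaced by a constant larger than one.

### 3.3 The Detection Boundary

**Theorem 3.** *Let $k/\log\log n\to\infty$. Assume $k=n^{o(1)}$ if $\mathcal M_n$ is the parallel class, and $k=o(\log n)$ if it is the unrestricted class. Fix $\eta\in(0,1)$.*

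*(a) Under $p_0$, we have $\Delta(\widehat G_n)\le(1+\eta)r_n$ with probability tending to one.*

*(b) Some test of $p_0$ against $\{G\in\mathcal M_n:\Delta(G)\ge(1+\eta)r_n\}$ has both error probabilities tending to zero uniformly.*

*(c) Let $\|e\|_0=1$ and $a_\pm=a_0\pm(1-\eta)r_ne$. For large $n$ there are $G_\pm\in\mathcal G_k(a_\pm)\cap\mathcal M_n$ with $V(p_{G_\pm}^{\otimes n},p_0^{\otimes n})\to0$. Hence every estimator $\widehat a$ satisfies*
$$\max_\pm\ \mathbb P_{G_\pm}\big(\|\widehat a-a_\pm\|_0\ge(1-\eta)r_n\big)\ge\tfrac12-o(1).$$

The proof is in Appendix A.3. Part (c) extends to any one component of a truth with $k_0$ components, with $k-k_0+1$ in place of $k$. Indeed, $h^2$ is jointly convex, so the other components can be left unchanged.

The same bounds locate the threshold for consistency in both classes. If $k=o(\log n)$, then $\varepsilon_n^{1/k}\to0$, so Theorem 2(a) and the test in Appendix A.3 detect every fixed shift. If $k\ge\gamma\log n$ along a subsequence, apply Theorem 1 with $\lceil\gamma\log n\rceil$ components. It shows that the shift $R(q)$ is undetectable along that subsequence for each fixed $q<e^{-1/(2\gamma)}$.

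### 3.4 Proof Sketch

**Parallel experts.** After division by a suitable product weight, $g_\rho$ is a kernel with eigenvalues proportional to $1,q,q^2,\dots$. A mixture of $k$ product laws has rank at most $k$, so it misses an eigenvalue of size $q^k$. The weight is chosen so that this loss is visible in Hellinger distance. Discretizing the square root of the kernel gives Gaussian gates that attain the bound.

**Unrestricted experts.** For Lemma 1, we build a polynomial solution of the heat equation with a double zero at each narrow component. These zeros exhaust its degree, so it has few sign changes at variances near the true one, and it cannot decay quickly there.

In the plane, each component is either wider than the truth in a range of directions, or narrower by nearly the full amount in the directions near the diagonal. If many components are of the first kind, a random projection removes a fixed fraction of them from the leading term of Lemma 1. Otherwise, a projection near the diagonal gives the sharp constant.

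## 4 CONCLUSION

With $k$ experts, Gaussian gates can hide a standardized slope shift of size $R(n^{-1/(2k)})$, wherever they are centred. Three questions remain. Our converses assume one true expert, although the impossibility results allow several. For unrestricted slopes, the constant is proved only when $k=o(\log n)$. Finally, $\Delta$ measures the error shared by the fitted slopes, and we do not obtain the sharp constant for a weighted Voronoi loss.

## A PROOF OF MAIN RESULTS

For densities $f,p$, we have $f-p=2\sqrt p(\sqrt f-\sqrt p)+(\sqrt f-\sqrt p)^2$. Hence, for bounded $S$ and $h=h(f,p)$,
$$\Big|\int S(f-p)\Big|\le2\sqrt2\,h\Big(\int S^2p\Big)^{1/2}+2h^2\sup|S|.\tag{2}$$
The functions $\psi_j=H_j\sqrt\varphi$ are orthonormal in $L^2(\mathbb R)$. Mehler's formula [9] states that
$$K_q(x,y):=\sum_{j\ge0}q^j\psi_j(x)\psi_j(y)=A\exp\Big(-\frac{\kappa z^2}4-\frac{w^2}{4\kappa}\Big),\tag{3}$$
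where $z=(x+y)/\sqrt2$, $w=(x-y)/\sqrt2$, $\kappa=(1-q)/(1+q)$ and $A=(2\pi(1-q^2))^{-1/2}$.

### A.1 Proof of Theorem 1

**Step 1 – Factorization.** Put $\omega(x)=e^{-\kappa x^2/4}$. By (3),
$$K_q(x,y)\le A\,\omega(x)\omega(y),\quad\text{with equality when }x=y.\tag{4}$$
With $B=(2\pi)^{-1}\sqrt{(1+\kappa^2)/2}$, the function
$$g=\frac BA\,\omega(x)\omega(y)K_q(x,y)=B\exp\Big(-\frac{\kappa z^2}2-\frac{(\kappa+\kappa^{-1})w^2}4\Big)$$
is a Gaussian density. Its correlation is
$$\rho=\frac{1-\kappa^2}{1+3\kappa^2}=\frac q{1-q+q^2},$$
so $\rho/\sqrt{1-\rho^2}=R(q)$. By Proposition 2(ii) and rescaling, it suffices to study the approximation of $g$ by mixtures of $k$ product laws.

**Step 2 – Lower bound.** Let $f$ be such a mixture, and let $\mu_i$ be the $x$-marginals of its components. Put $J=\lfloor1/(1-q^2)\rfloor$ and $\ell=k+J-1$. The span of $\psi_0,\dots,\psi_\ell$ has dimension $k+J$. It therefore contains orthonormal functions $\chi_1,\dots,\chi_J$ with $\int(\chi_r/\omega)\,d\mu_i=0$ for all $r,i$. Define
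$$S(x,y)=\sum_{r=1}^J\frac{\chi_r(x)\chi_r(y)}{\omega(x)\omega(y)}.$$
Then $\int Sf=0$. From (3) and (4),
$$\int Sg\ge\frac BAJq^\ell,\qquad\int S^2g\le BJ,\qquad\sup|S|\le\sup_x\sum_{j\le\ell}\frac{\psi_j(x)^2}{\omega(x)^2}\le Aq^{-\ell}.$$
Put $\beta=h(f,g)Aq^{-\ell}/\sqrt{BJ}$. Inequality (2) becomes $1\le2\sqrt2\beta+2\beta^2$, so $\beta\ge1-2^{-1/2}$. Thus
$$h^2(f,g)\ge(1-2^{-1/2})^2\cdot2\pi B\cdot J(1-q^2)q^{2(J-1)}\cdot q^{2k}.$$
The function $t\mapsto Jt(1-t)^{J-1}$ increases on $[0,1/J]$, and $1-q^2\in(1/(J+1),1/J]$. The third factor is therefore at least $(J/(J+1))^J\ge1/e$. Since $2\pi B\ge2^{-1/2}$, we obtain $h^2(f,g)\ge q^{2k}/49$.

**Step 3 – Construction.** Let $\xi_1<\dots<\xi_k$ be the zeros of $H_k$, and let $\gamma_i=H_k'(\xi_i)^{-2}$. This Gauss–Hermite rule integrates polynomials of degree below $2k$ exactly against $\varphi$ [9]. Put
$$\widehat K_q(x,y)=\sum_i\frac{\gamma_i}{\varphi(\xi_i)}K_{\sqrt q}(x,\xi_i)K_{\sqrt q}(y,\xi_i),\qquad f=\frac BA\,\omega(x)\omega(y)\widehat K_q(x,y).$$
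Then $f$ is a positive combination of $k$ product Gaussians. By (3), the ratio $f/g=\widehat K_q/K_q$ depends only on $z$. Moreover, $z$ has the same law under $g$ and under $K_q^2/\|K_q\|_{L^2}^2$. Hence
$$\mathcal E(q):=\int\frac{(f-g)^2}g=\frac{\|\widehat K_q-K_q\|_{L^2}^2}{\|K_q\|_{L^2}^2}=(1-q^2)\sum_{j+l\ge2k}q^{j+l}E_{jl}^2,\tag{5}$$
where $E_{jl}=\sum_i\gamma_iH_j(\xi_i)H_l(\xi_i)-\mathbf 1_{j=l}$ does not depend on $q$.

Let $\bar f=f/\int f$ and $\alpha=\int(\bar fg)^{1/2}$. The squared distance from $\sqrt g$ to the line spanned by $\sqrt f$ is $1-\alpha^2$. Therefore
$$h^2(\bar f,g)=1-\alpha\le1-\alpha^2\le\int(\sqrt f-\sqrt g)^2\le\mathcal E(q).$$

**Step 4 – Nodes and weights.** The function $v=H_ke^{-x^2/4}$ solves $v''+\Lambda v=0$, where $\Lambda=k+\frac12-\frac{x^2}4$. Sturm's comparison theorem gives
$$\xi_{i+1}-\xi_i\ge\pi/\sqrt{k+1/2}.\tag{6}$$
Let $x_+=\sqrt{4k+2}$. On $[x_+,\infty)$, the product $vv'$ increases strictly to zero, so it is negative. Thus all $|\xi_i|<x_+$, and $H_k'(x_+)/H_k(x_+)\le x_+/2$. By the symmetry of the zeros,
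$$\sum_i\frac1{\Lambda(\xi_i)}=\frac4{x_+}\,\frac{H_k'(x_+)}{H_k(x_+)}\le2.$$

On $[0,x_+)$, set $\tilde v=\Lambda^{1/4}v$, and let dots denote derivatives in the variable $\int_0^x\sqrt\Lambda$. Then $\ddot{\tilde v}+M\tilde v=0$, where
$$M=1+\frac1{8\Lambda^2}+\frac{5x^2}{64\Lambda^3}$$
is increasing. Hence $\dot{\tilde v}^2+M\tilde v^2$ is nondecreasing, and
$$\frac{v'(\xi_i)^2}{\sqrt{\Lambda(\xi_i)}}\ge\frac{v'(0)^2}{\sqrt{\Lambda(0)}}+\sqrt{\Lambda(0)}\,v(0)^2\ge\frac1{\sqrt2}.$$
The last inequality uses $H_{2j}(0)^2=\binom{2j}j4^{-j}\ge(4j+1)^{-1/2}$ and $H_k'=\sqrt kH_{k-1}$. Consequently, the numbers $\lambda_i=\gamma_ie^{\xi_i^2/2}=v'(\xi_i)^{-2}$ satisfy $\sum_i\lambda_i^2\le4$.

**Step 5 – Upper bound.** Take $q_0=k/(k+1)$, for which $\kappa=1/(2k+1)$. Both kernels in (5) are nonnegative, so the cross term can be dropped. By (3) and (6),
$$\mathcal E(q_0)\le1+(1-q_0^2)\sum_{i,l}\frac{\gamma_i\gamma_lK_{q_0}(\xi_i,\xi_l)^2}{\varphi(\xi_i)\varphi(\xi_l)}\le1+\sum_{i,l}\lambda_i\lambda_le^{-\pi^2(i-l)^2/2}\le5.1.$$
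For $q\le q_0$, termwise comparison in (5) gives
$$\mathcal E(q)\le\frac{1-q^2}{1-q_0^2}\Big(\frac q{q_0}\Big)^{2k}\mathcal E(q_0)\le5.1e^2(k+1)(1-q)q^{2k}\le49\big(1+k(1-q)\big)q^{2k}.$$
For $q>q_0$, we have $h\le1\le eq^k$. ∎

### A.2 Proof of Theorem 2

Take $0<s\le\min\{\Delta(G),1/3\}$ and $\rho=s/\sqrt{1+s^2}$. By Proposition 2(i), it suffices to bound $L=\log(1/h(f,g_\rho))$, where $f$ has at most $k$ Gaussian components with nonpositive correlations. Put $\tau=2\rho/(1+\rho)\le1/2$, so that $\tau/2=s(1+O(s))$.

**Step 1 – Projections.** In this proof, let $z=(x+y)/\sqrt{2(1+\rho)}$ and $w=(x-y)/\sqrt{2(1-\rho)}$. These are independent standard normals under $g_\rho$. For component $i$, put
$$t_i(\vartheta)=1-\operatorname{Var}_i(z\cos\vartheta+w\sin\vartheta),\qquad M_i=\max_\vartheta|t_i(\vartheta)|.$$
Nonpositive correlation means that $\operatorname{Var}_iz\le(1-\tau)\operatorname{Var}_iw$, that is,
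$$t_i(0)\ge\tau+(1-\tau)\,t_i(\pi/2).\tag{7}$$
In particular, $M_i\ge\tau/2$.

Each $t_i$ has the form $\alpha+\beta\cos(2\vartheta-\gamma)$ with $|\alpha|+|\beta|=M_i$. If $|\beta|\le M_i/4$, then $|t_i|\ge M_i/2$ everywhere. Otherwise, use the fact that a cosine lies in a given interval of length $\epsilon$ on a set of measure $O(\sqrt\epsilon)$ per period. In both cases,
$$\operatorname{Leb}\{\vartheta\in[0,\pi):|t_i(\vartheta)|\le4^{-j}\tau\}\le C2^{-j}.\tag{8}$$

Projection does not increase Hellinger distance, so Lemma 1 bounds $L$ for every $\vartheta$. Average that bound over uniform $\vartheta\in[0,\pi)$. By (8), $\mathbb E\sqrt{m_j}\le C\sqrt k\,2^{-j/2}$, and hence
$$L\le\mathbb E[k']\log(2/\tau)+Ck.\tag{9}$$
Since $k'\le k$, this proves (a).

**Step 2 – Two kinds of components.** Fix $\eta\in(0,1/2)$. Call component $i$ *exceptional* if $\min t_i\le-\eta M_i/8$. If $\vartheta_i$ minimizes $t_i$, then
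$$t_i(\vartheta)\le\min t_i+2M_i\sin^2(\vartheta-\vartheta_i).$$
An exceptional component therefore has $t_i(\vartheta)<0$ with probability at least $\sqrt\eta/(2\pi)$.

For any other component, $M_i=\max t_i$. By (7),
$$(1-\eta/8)M_i\le\max t_i+\min t_i=t_i(0)+t_i(\pi/2)\le\Big(1+\frac1{1-\tau}\Big)t_i(0).$$
Thus $M_i\le4t_i(0)$, and (7) now gives $t_i(0)\ge\tau-\eta t_i(0)/2$. Since $|t_i'|\le2M_i$,
$$t_i(\vartheta)\ge\frac{1-\eta/2}{1+\eta/2}\,\tau>(1-\eta)\tau\qquad\text{for }0\le\vartheta\le\eta/16.\tag{10}$$

**Step 3 – Conclusion.** Let $b$ be the number of exceptional components.

*Case 1: $b>\eta^3k$.* Then $\mathbb E[k']\le k+1-\eta^{7/2}k/(2\pi)$. By (9), $L\le k\log(2/\tau)$ once $k$ and $1/s$ are large in terms of $\eta$.

*Case 2: $b\le\eta^3k$.* Apply Lemma 1 with $(1-\eta)\tau$ in place of $\tau$, and average over uniform $\vartheta\in[0,\eta/16]$. By (10), only exceptional components contribute to $m_j$. By (8), $\mathbb Em_j\le Cb2^{-j}/\eta\le C\eta^2k2^{-j}$. Hence
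$$L\le k\big[\log(2/\tau)+C(\eta+\sqrt\tau+k^{-1/2})\big].$$

In both cases, $h(f,g_\rho)\ge(e^{-C\eta}s)^k$ when $k$ and $1/s$ are large in terms of $\eta$. Rescaling $\eta$ proves (b). ∎

### A.3 Proof of Theorem 3

For $q=e^{-\beta}$, we have $0<d\log R/d\log q\le1/(1-q)\le1+1/\beta$. Integration gives
$$R\big((n^{-1/2}e^{D_n})^{1/k}\big)\sim r_n\qquad\text{whenever }|D_n|=o(\min\{k,\log n\}).\tag{11}$$
Our assumptions allow $|D_n|=O(\log k+\log\log n)$.

For the parallel class, apply Theorem 1 and (11). For the unrestricted class, apply Theorem 2(b), noting that $(2\varepsilon_n)^{1/k}\sim r_n\to0$. In either class, for large $n$,
$$\Delta(G)\ge(1+\eta)r_n\quad\Longrightarrow\quad h(p_G,p_0)>2\varepsilon_n.$$
Proposition 1 now gives (a). It also gives (b), for the test that rejects when $h(p_{\widehat G_n},p_0)>\varepsilon_n$.

For (c), let $R(q)=(1-\eta)r_n$. By (11), $q^k\le n^{-1/2}/k$ for large $n$. The mixtures $G_\pm$ constructed in Appendix A.1 then satisfy
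$$V(p_{G_\pm}^{\otimes n},p_0^{\otimes n})\le\sqrt{2n}\,h(p_{G_\pm},p_0)\le C/\sqrt k\to0.$$
Since $|\xi_i|\le\sqrt{4k+2}$ and $\kappa\ge c/k$, their parameters and inverse variances are bounded by a polynomial in $k=n^{o(1)}$. Thus $G_\pm\in\mathcal M_n$ eventually. The last claim follows because the two events $\{\|\widehat a-a_\pm\|_0<(1-\eta)r_n\}$ are disjoint. ∎

## B PROOF OF REMAINING RESULTS

### B.1 Proof of Proposition 1

Constants here may depend on $d$. On the convex set $\Theta_n$, both $F$ and its parameter gradient are bounded by $n^C\exp(-\|(X,Y)\|^2/n^C)$. A grid on the parameters and weights therefore bounds the Hellinger bracketing entropy by $H_B(u)\le Ck\log(n/u)$.

We use [11, Theorem 7.4] in the following form. Suppose that $\Psi(\delta)\ge\delta\vee\int_0^\delta H_B^{1/2}$ and that $\Psi(\delta)/\delta^2$ is nonincreasing. If $\sqrt n\delta^2\ge C\Psi(\delta)$, then the MLE has Hellinger error above $\delta$ with probability at most $C\exp(-n\delta^2/C^2)$. Take $\Psi(\delta)=C\delta\sqrt{k\log(n/\delta)}$ and $\delta=\varepsilon_n$. ∎

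### B.2 Proof of Proposition 2

Put $\tilde X=\Gamma_0^{-1/2}(X-c_0)$ and $\tilde Y=(Y-a_0^\top X-b_0)/\sqrt{\nu_0}$. A slope $a$ becomes $\tilde a=\Gamma_0^{1/2}(a-a_0)/\sqrt{\nu_0}$. For a unit vector $u$, define
$$x=-u^\top\tilde X,\qquad y=(\tilde Y+sx)/\sqrt{1+s^2},$$
and let $X'$ be the part of $\tilde X$ orthogonal to $u$. Under $p_0$, the pair $(x,y)$ has density $g_\rho$ and is independent of $X'$.

(i) Let $u$ point to the nearest point of $\operatorname{conv}(\tilde a_i)$, so that $u^\top\tilde a_i\ge s$ for all $i$. Given $X'$, component $i$ makes $(x,y)$ Gaussian with regression slope $(s-u^\top\tilde a_i)/\sqrt{1+s^2}\le0$. The joint affinity $1-h^2$ is the integral of the conditional affinity against the geometric mean of the two densities of $X'$. That measure has mass at most one, so the joint affinity is at most the supremum of the conditional affinities.

(ii) Take $u=\tilde a/s$. Then $x$ is an affine function of $X$, and $y$ is an affine function of $Y-a^\top X$. Marginalizing to $(x,y)$ gives the first claim. For the converse, adjoin an independent standard normal $X'$ and undo the change of variables. ∎

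### B.3 Proof of Corollary 1

Replace the interior component $\theta_j^0$ by the construction of Appendix A.1 with three experts, and let $q\to0$. The new components tend to $\theta_j^0$, and their weights tend to $\pi_j^0\gamma_i>0$. Convexity and Theorem 1 give $V(p_G,p_{G_0})=O(q^3)$. The loss $\overline D$ contains the terms $\pi_i\|a_i-a_j^0\|^2$ for these components, so $\overline D\gtrsim q^2$. ∎

### B.4 Proof of Lemma 1

For a polynomial $Q$, write $\|Q\|_*=\sup_{\mathbb R}|Q|\varphi$, and let $\|Q\|_p$ be its $L^p(\varphi)$ norm. Define
$$O_\lambda Q(x)=\mathbb EQ\big(\lambda x+\sqrt{1-\lambda^2}\,Z\big),$$
where the square root is imaginary if $\lambda>1$. Since $O_\lambda\mathrm{He}_j=\lambda^j\mathrm{He}_j$, these operators are symmetric in $L^2(\varphi)$ and satisfy $O_\lambda O_\mu=O_{\lambda\mu}$.

**Lemma 2.** *Let $Q\ne0$ be a real polynomial of degree at most $N$, where $N\ge1$.*

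*(i) For $|x|\ge4\sqrt N$, we have $|Q(x)|\varphi(x)\le e^{-x^2/4}\|Q\|_*$. In particular, $\|Q\|_1\le C\sqrt N\|Q\|_*$.*

*(ii) For $|\operatorname{Im}\zeta|\le\sqrt N$, we have $|Q(\zeta)\varphi(\zeta)|\le C\sqrt Ne^{4\sqrt N|\operatorname{Im}\zeta|}\|Q\|_1$.*

*(iii) If $Q$ has at most $r$ sign changes, where $1\le r\le N$, then $\|Q\|_*\le e^{C\sqrt{Nr}}\|O_{1/2}Q\|_*$.*

*(iv) For $0<\tau<1$, we have $\|Q\|_2\le CN^{1/4}(2/\tau)^{N/2}(1+4\sqrt\tau)^N\|O_{\sqrt\tau}Q\|_*$.*

*Proof.* (i) Chebyshev's growth inequality, which also holds for complex coefficients, gives
$$|Q(x)|\le(2|x|/\sqrt N)^N\max_{[-\sqrt N,\sqrt N]}|Q|\qquad\text{for }|x|\ge\sqrt N.$$
The maximum is at most $\sqrt{2\pi}e^{N/2}\|Q\|_*$. Now use $\log(2y)+\frac12\le y^2/4$ for $y\ge4$.

(ii) The Fourier transform of $Q\varphi$ is $\varphi$ times a polynomial of degree at most $N$, and it is bounded by $\|Q\|_1$. Apply (i) to it and invert the transform.

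(iii) Let $P(x)=\prod_l(x-x_l)$, where the $x_l$ are the sign changes of $Q$. Let $x_0$ maximize $|Q|\varphi$, so that $|x_0|\le4\sqrt N$. Put $\ell=r/\sqrt N$, and average $\log|QP\varphi|$ over the circle $|\zeta-x_0|=\ell$. Subharmonicity, Jensen's formula and (ii) give
$$\|Q\|_*\prod_l\max\{\ell,|x_0-x_l|\}\le C\sqrt Ne^{6r}\|QP\|_1.$$
Each factor of the product is at least $\frac r{6N}(|x_l|+\sqrt N)$. Since $QP$ has constant sign, (i) gives
$$\|QP\|_1=\Big|\int(O_{1/2}Q)(O_2P)\varphi\Big|\le C\sqrt N\,\|O_{1/2}Q\|_*\max_{|x|\le6\sqrt N}|O_2P(x)|.$$
By Hölder's inequality and $(\mathbb E|Z|^N)^{1/N}\le\sqrt N$, the maximum is at most $\prod_l14(|x_l|+\sqrt N)$. Therefore
$$\|Q\|_*\le CN(CN/r)^r\|O_{1/2}Q\|_*,$$
which implies (iii).

(iv) By continuity, we may assume that $P=O_{\sqrt\tau}Q$ has degree exactly $N$, with leading coefficient $p_N$. Put $\varrho=\sqrt{2N}$, and write the roots of $P$ as $\frac\varrho2(w_l+w_l^{-1})$ with $|w_l|\ge1$. Averaging $\log|P(\varrho\cos\vartheta)|$ over $\vartheta$ gives
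$$|p_N|(\varrho/2)^N\prod_l|w_l|\le\sqrt{2\pi}\,e^{N/2}\|P\|_*.$$
The $l$th root has modulus at most $\varrho|w_l|$. Hence, for all complex $\zeta$,
$$|P(\zeta)|\le\sqrt{2\pi}\,\|P\|_*(2e/N)^{N/2}(|\zeta|+\varrho)^N.$$
If $Q=\sum_jc_j\mathrm{He}_j$, then $\sum_jc_j\zeta^j=\mathbb E_ZP(\zeta/\sqrt\tau+Z)$. Take $\zeta$ to be a standard complex Gaussian, so that $\mathbb E|\zeta|^{2j}=j!$ and $\mathbb E|\sum_jc_j\zeta^j|^2=\|Q\|_2^2$. Minkowski's inequality gives
$$\|Q\|_2\le\sqrt{2\pi}\,\|P\|_*(2e/N)^{N/2}\Big(\frac{(N!)^{1/(2N)}}{\sqrt\tau}+\sqrt N+\varrho\Big)^N.$$
The bounds $(N/e)^N\le N!\le e\sqrt N(N/e)^N$ finish the proof. ∎

The next lemma is Sturm's zero-counting principle for polynomials.

**Lemma 3.** *Let $T\neq0$ be a real polynomial, and put $U(u,t)=\mathbb ET(u+\sqrt{1-t}\,Z)$. The number of real zeros of $U(\cdot,t)$, counted with multiplicity, is nondecreasing in $t$. At each $t$, it exceeds its left limit by at least twice the number of multiple real zeros.*

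*Proof.* The degree and leading coefficient do not depend on $t$, so nonreal zeros stay nonreal for nearby $t$. Let $u_0$ be a real zero of multiplicity $r$ at time $t$. As $\epsilon\downarrow0$, the polynomials
$$\epsilon^{-r/2}U(u_0+\sqrt\epsilon x,t+\epsilon)\quad\text{and}\quad\epsilon^{-r/2}U(u_0+\sqrt\epsilon x,t-\epsilon)$$
converge to nonzero multiples of $\mathrm{He}_r(x)$ and $\mathrm{He}_r(\mathrm ix)$, respectively. The first limit has $r$ simple real zeros. The second has one simple real zero if $r$ is odd, and none if $r$ is even. Hurwitz's theorem gives both claims. ∎

We now prove Lemma 1. We may assume that the components are distinct, that all $t_i\neq0$, and that $h=h(f,\varphi)\le\tau^{k'}$.

**Step 1 – Damping.** Set
$$\tilde f(x)=f\big(x/\sqrt{1+\tau}\big)\exp\Big(-\frac{\tau x^2}{2(1+\tau)}\Big).$$
This operation fixes $\varphi$. It gives $\tilde f=\sum_i\tilde\pi_i\mathcal N(\tilde u_i,1-\tilde t_i)$, where $\tilde\pi_i>0$ and $\tilde t_i=t_i/(1+\tau(1-t_i))$.

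For a polynomial $T$ of degree at most $2k'$, put $S(z)=T(\sqrt{1+\tau}\,z)e^{-\tau z^2/2}$. Then $\int S^2\varphi\le\|T\|_2^2$. By (3),
$$\sum_{j\le2k'}H_j(x)^2\le C\tau^{-2k'}e^{\tau x^2/(1+\tau)},$$
so $\sup|S|\le C\tau^{-k'}\|T\|_2$. Inequality (2) yields
$$\Big|\int T(\varphi-\tilde f)\Big|=\sqrt{1+\tau}\,\Big|\int S(\varphi-f)\Big|\le Ch\|T\|_2.\tag{12}$$

Let $J$ be the first index with $m_J=0$. Put $\tau'=\tau/(1+\tau)$ and $t_*=4^{-J}\tau'$. Each narrow component ($t_i>0$) satisfies $\tilde t_i\ge t_i/(1+\tau)>t_*$. Each wide component ($t_i<0$) satisfies $\tilde t_i\le-t_*/2$.

**Step 2 – The wide components.** Let $U$ be as in Lemma 3, and put $Q_t(x)=U(\sqrt t\,x,t)=O_{\sqrt t}T(x)$. By Gaussian convolution,
$$U(0,0)-\sum_{t_i<0}\tilde\pi_iU(\tilde u_i,\tilde t_i)=\int Q_{t_*}(1-W)\varphi,\tag{13}$$
where
$$W(x)=\sum_{t_i<0}\tilde\pi_i\,\frac{\mathcal N\big(x\,\big|\,\tilde u_i/\sqrt{t_*},\ 1+|\tilde t_i|/t_*\big)}{\varphi(x)}.$$
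Each summand times $e^{-x^2/6}$ is log-convex. Thus either $W=0$ or $(\log W)''\ge1/3$. It follows that $1-W$ has either two sign changes or none, and that
$$\operatorname{Leb}\{|1-W|<\epsilon\}\le C\sqrt\epsilon\qquad\text{for }0<\epsilon\le1/2.\tag{14}$$

**Step 3 – Choice of the polynomial.** Impose the following linear conditions on $T$:

- $U=\partial_uU=0$ at $(\tilde u_i,\tilde t_i)$ for each narrow component;
- $Q_{t_*}=0$ at each sign change of $1-W$.

Their number $N$ is $2k_+$ or $2k_++2$. The second value requires a wide component, so $N\le2k'$. Choose a nonzero solution $T$ of degree at most $N$.

By Lemma 3, for $0<t<1$ the polynomial $Q_t$ has at most $N-2\#\{i:\tilde t_i>t\}$ real zeros, counted with multiplicity. In particular, $Q_{4^{-j}\tau'}$ has at most $2+2m_j$ sign changes. Also, the real zeros of $Q_{t_*}$ are exactly the prescribed ones, and they are simple. Thus $Q_{t_*}(1-W)$ has constant sign.

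The narrow components integrate $T$ to zero. By (13) and (14),
$$\Big|\int T(\varphi-\tilde f)\Big|=\int|Q_{t_*}|\,|1-W|\,\varphi\ge\epsilon\big(\|Q_{t_*}\|_1-C\sqrt\epsilon\,\|Q_{t_*}\|_*\big).$$
Lemma 2(ii) gives $\|Q_{t_*}\|_1\ge ck^{-1/2}\|Q_{t_*}\|_*$. Take $\epsilon$ to be a small multiple of $1/k$ and use (12) to obtain
$$h\,\|T\|_2\ge ck^{-3/2}\|Q_{t_*}\|_*.\tag{15}$$

**Step 4 – Comparing the norms.** We have $Q_{t/4}=O_{1/2}Q_t$, and $2+2m_j\le4m_j$ for $j<J$. Applying Lemma 2(iii) $J$ times, with degree bound $2k$, gives
$$\|Q_{\tau'}\|_*\le\exp\Big(C\sum_{j<J}\sqrt{km_j}\Big)\|Q_{t_*}\|_*.$$
Lemma 2(iv), with degree bound $2k'$, gives
$$\|T\|_2\le Ck^{1/4}(2/\tau)^{k'}e^{Ck\sqrt\tau}\|Q_{\tau'}\|_*.$$
Substituting both bounds into (15) and taking logarithms proves Lemma 1. ∎
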